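# ITERATED CONDITIONAL EXPECTATION IS PPAD-COMPLETE FOR STRONGLY REGULARIZED COLOR TV DENOISING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The TV-ICE denoiser of Louchet and Moisan replaces the posterior mean of the Total Variation model by a fixed point of the pixelwise conditional means. For gray levels, this fixed point is unique and is reached at a linear rate. We study the two extensions that they suggested. For color images with Euclidean coupling of the channels, and a large enough ratio $\lambda/\sigma$ of regularization to noise, we prove that there can be exponentially many fixed points and that finding an approximate one is PPAD-complete. The posterior mean itself can be approximated in randomized polynomial time. For gray-level inverse problems, the iteration converges under strict diagonal dominance, while any fixed relaxation of this condition makes the problem PPAD-complete for large $\lambda/\sigma$. Uniqueness also fails for every sufficiently spread invertible blur, when the domain and $\lambda/\sigma$ are large.

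***Index Terms***— total variation; iterated conditional expectation; color images; inverse problems; PPAD-completeness.

## 1. INTRODUCTION

The Total Variation (TV) model of Rudin, Osher and Fatemi [1] computes the mode of a log-concave posterior distribution. The mean of that distribution (TV-LSE) is free of staircasing [2], but it is usually estimated by a slow Monte-Carlo method. Louchet and Moisan [3] proposed a deterministic substitute, TV-ICE, based on the Iterated Conditional Expectation principle [4]: each pixel is repeatedly replaced by its posterior mean given the others. They proved linear convergence to a unique limit, and observed that this limit is very close to TV-LSE. Linear convergence was later established for Poisson noise [5].

These results concern gray-level denoising, where the iteration is monotone. Color images and more general inverse problems were left as perspectives in [3], and we know of no published analysis of TV-ICE in either case. One could expect log-concavity to take over the role of monotonicity. It allows polynomial-time sampling [6] and, under regularity assumptions, it yields fast convergence for two close relatives of ICE, the Gibbs sampler [7] and coordinate ascent variational inference [8].

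We show that this expectation is wrong for ICE, and that the obstacle lies in the fixed point equation itself. For large $\lambda/\sigma$, solving this equation for a color image is complete for the class PPAD [9], hence as hard as finding a general Brouwer fixed point. Unless PPAD is tractable, no damping, scanning order or other solver can be efficient on all images, and the substitute is harder to compute than the posterior mean.

The cause is a lack of reciprocity. For the mode and the mean, two neighbors exert opposite forces on each other. In ICE, the two forces are averaged under different distributions and need not cancel. In color, this defect turns a path of three pixels into an amplifier with gain of order $\sqrt{\lambda/\sigma}$. We connect such amplifiers to simulate the Pure-Circuit problem of Deligkas, Fearnley, Hollender and Melissourgos [10]. Networks of inhibitory threshold units are already known to be PPAD-hard [10, 11]. Our task is to realize one from the noisy image alone, while controlling all approximate fixed points.

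Section 2 states the results. Color images are treated in Section 3, and inverse problems in Section 4.

## 2. DEFINITIONS AND MAIN RESULTS

### 2.1. The ICE operator

Let $\Omega=(\mathbb Z/n\mathbb Z)^2$ with $n\ge4$ even, and let $\mathcal N_x$ be the set of the 4 neighbors of $x$. An image is a map $u:\Omega\to\mathbb R^d$, with $d=1$ (gray levels) or $d=3$ (color). We write $|\cdot|$ for the Euclidean norm, $\|u\|_\infty=\max_x|u(x)|$, and
$$TV(u)=\frac12\sum_{x\in\Omega}\sum_{y\in\mathcal N_x}|u(y)-u(x)|.$$
Given data $v$, an invertible linear operator $A$ and $\lambda,\sigma>0$, the posterior distribution and the ICE operator are
$$\pi(u)\propto\exp\Big(-\frac{\|Au-v\|^2+\lambda TV(u)}{2\sigma^2}\Big),$$
$$F(w)(x)=\mathbb E_{u\sim\pi}\big(u(x)\,\big|\,u=w\text{ on }\Omega\setminus\{x\}\big).$$
The TV-ICE iteration is $u\leftarrow F(u)$, and [3] treats the case $d=1$, $A=I$. An *$\varepsilon$-fixed point* is an image such that $\|F(u)-u\|_\infty\le\varepsilon$. In complexity statements, $\lambda$ and $\sigma$ are fixed rational numbers and $n$ is part of the input.

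### 2.2. Statements

**Theorem 1 (color denoising)** *Let $d=3$ and $A=I$. There is an absolute constant $\kappa$ with the following properties.*

*(i) If $\lambda<\sigma/2$, the iteration converges linearly to a unique fixed point.*

*(ii) If $\lambda\ge\kappa\sigma$, finding a $(\sigma^2/\lambda)$-fixed point is PPAD-complete, for inputs $v$ with values in a suitable finite subset of $\mathbb Q^3$.*

*(iii) If $\lambda\ge\kappa\sigma$ and $n\ge\kappa$, there is an image $v$ for which $F$ has at least $2^{n^2/\kappa}$ fixed points, at mutual $\ell^\infty$ distances at least $\sqrt{\lambda\sigma}/\kappa$, as well as an orbit of period 2.*

For $d=1$, set $Q=A^TA$ and $\rho(A)=\max_x\sum_{y\ne x}|Q_{xy}|/Q_{xx}$.

**Theorem 2 (inverse problems)** *Let $d=1$.*

*(i) If $\rho(A)<1$, the iteration converges linearly to a unique fixed point, for all $\lambda,\sigma,v$.*

*(ii) Let $\rho>1$, and let $\lambda/\sigma$ be large enough in terms of $\rho$. For some constant $\varepsilon>0$, finding an $\varepsilon$-fixed point from $(A,v)$ is PPAD-complete on the following inputs: $\rho(A)\le\rho$, $A$ has nonnegative entries, $A$ and $A^{-1}$ only couple pixels at bounded distance, and the entries of $A$, $A^{-1}$ and $v$ lie in a suitable finite set.*

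The operators used in Theorem 2(ii) vary in space. For ordinary blurs we prove non-uniqueness.

**Theorem 3 (deconvolution)** *Let $d=1$, and let $A$ be the convolution with a finitely supported kernel $k\ge0$ of sum 1, in which each row and each column has sum at most $1/31$. Assume that $n$ is large enough in terms of $k$ and that $A$ is invertible on $\Omega$. If $\lambda/\sigma$ is large enough in terms of $k$ and $n$, then $F$ has at least two fixed points for some $v$.*

### 2.3. Conditional distributions

Dividing all intensities by $\sigma$, we assume from now on that $\sigma=1$. The only remaining parameter is $\beta=\lambda/(2\sigma)$. Given $u$, we have $F(u)(x)=\mathbb EX_x$, where $X_x$ has a density proportional to $e^{-U}$, with
$$U(s)=\frac{Q_{xx}}2|s-t_x|^2+\beta\sum_{y\in\mathcal N_x}|s-u(y)|,\qquad t_x=\frac{(A^Tv)(x)-\sum_{y\ne x}Q_{xy}u(y)}{Q_{xx}}.$$
For denoising, $Q_{xx}=1$ and $t_x=v(x)$. Put $\nu(z)=z/|z|$ and $N_{xy}=\nu(X_x-u(y))$. The identity $\mathbb E\nabla U(X_x)=0$ reads
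$$F(u)(x)=t_x-\frac\beta{Q_{xx}}\sum_{y\in\mathcal N_x}\mathbb EN_{xy}.\tag{1}$$
As in [3], differentiation under the integral shows that $\mathbb EX_x$ is a $\mathcal C^1$ function of $t_x$ and $u(\mathcal N_x)$, with
$$\frac{\partial\,\mathbb EX_x}{\partial t_x}=Q_{xx}\mathrm{Cov}(X_x),\qquad\frac{\partial\,\mathbb EX_x}{\partial u(y)}=\beta\,\mathrm{Cov}(X_x,N_{xy}).\tag{2}$$

**Lemma 1** *Let $d=3$, $A=I$ and $\bar X=\mathbb EX_x$. Then $\mathbb E|X_x-\bar X|^2\le3$ and, for $y\in\mathcal N_x$ with $u(y)\ne\bar X$,*
$$\mathbb E\big|N_{xy}-\nu(\bar X-u(y))\big|^2\le\frac6{\beta|\bar X-u(y)|}.$$

**Proof** An integration by parts gives
$$3=\mathbb E|X_x-\bar X|^2+\beta\sum_y\mathbb E\big((X_x-\bar X)\cdot N_{xy}\big).$$
With $z=\bar X-u(y)$, the last expectation equals $\mathbb E|X_x-u(y)|-z\cdot\mathbb EN_{xy}$. By Jensen's inequality, it is at least $|z|-z\cdot\mathbb EN_{xy}=\frac{|z|}2\mathbb E|N_{xy}-\nu(z)|^2$. All terms are thus nonnegative, and each is at most 3. □

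### 2.4. Circuits

An instance of Pure-Circuit consists of variables and gates, each variable being the output of exactly one gate. Cycles are allowed. A solution assigns a value in $\{0,1,\bot\}$ to each variable, subject to two rules.

- A NOR gate has two inputs. Its output is 1 if both inputs are 0, and 0 if at least one input is 1.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs are equal to it.

Finding a solution is PPAD-complete [10, Theorem 2.1]. By inserting trees of PURIFY gates, we may assume that each variable feeds at most one gate. The variables are then the arcs, called *wires*, of a directed graph of degree at most 3. We draw it in a grid of polynomial size, with wires as edge-disjoint lattice paths that meet only at gates or at crossings of two wires.

Let us check that the problems of Theorems 1 and 2 belong to PPAD. Define $\tilde F(u)=Q^{-1}\big(A^Tv-\beta(\sum_y\mathbb EN_{xy})_x\big)$. By (1),
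$$u-F(u)=\mathrm{diag}(Q)^{-1}Q\,(u-\tilde F(u)).\tag{3}$$
On the inputs considered, $\tilde F$ takes its values in a cube of bounded side. On a slightly larger cube, the terms $\mathbb EN_{xy}$ are given by finitely many continuous functions of boundedly many variables. These can be approximated once and for all by rational polynomials. It then suffices to find an approximate fixed point of an explicit Lipschitz self-map of a cube, which is a PPAD problem [9, 12].

## 3. COLOR IMAGES

In this section $d=3$, $A=I$, $\beta$ is large, and $u$ is a $(1/\beta)$-fixed point. The letter $C$ denotes constants that do not depend on $\beta$, $n$ or $u$.

### 3.1. A three-pixel amplifier

A *triple* is a path of three pixels named $1,0,2$, with $0$ in the middle. We write $u_k$ for their colors. The edges $\{0,1\}$ and $\{0,2\}$ are *internal*, and the other edges incident to the triple are *external*. We assume that $|u_k-u(y)|\ge\beta^{5/4}/C$ on all external edges, and define the *effective data*
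$$\tilde v_k=v(k)-\beta\sum_{y\text{ external}}\nu(u_k-u(y)).$$
Since $|\nu(z)-\nu(z')|\le2|z-z'|/|z|$, Lemma 1 and (1) give
$$u_k=\tilde v_k-\beta\sum_{l\text{ internal}}\mathbb EN_{kl}+O(\beta^{-1/4}).\tag{4}$$
Choose an origin in color space and a unit vector $e$. Write $u_k=r_ke+u_k^\perp$ and
$$\tilde v_0=(2\beta+a_0)e+\sqrt\beta\,b_0,\qquad\tilde v_i=(-\beta+a_i)e+\sqrt\beta\,b_i\quad(i=1,2),$$
where $u_k^\perp$ and $b_k$ are orthogonal to $e$. We first bound the $u_k$, then identify their limit as $\beta\to\infty$, and finally study the limit equations.

**Lemma 2** *Let $H=1+\max_k|a_k|+\max_k|b_k|^2$. Then $|r_k|\le CH$ and $|u_k^\perp|\le C\sqrt{\beta H}$. Moreover, if $|u_0-u_i|\ge1$, then $n_i=\nu(u_0-u_i)$ satisfies $\beta|e-n_i|^2\le CH$.*

**Proof** Put $D_{0i}=e-N_{0i}$, $D_{i0}=e+N_{i0}$ and $f_{kl}=\frac\beta2\mathbb E|D_{kl}|^2$. Equation (4) becomes
$$\begin{aligned}u_0&=a_0e+\sqrt\beta\,b_0+\beta\,\mathbb E(D_{01}+D_{02})+o(1),\\u_i&=a_ie+\sqrt\beta\,b_i-\beta\,\mathbb ED_{i0}+o(1).\end{aligned}\tag{5}$$
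We have $\beta e\cdot\mathbb ED_{kl}=f_{kl}$ and $\beta|\mathbb ED_{kl}|\le\sqrt{2\beta f_{kl}}$. When $|u_0-u_i|\ge1$, Lemma 1 also yields
$$\|D_{0i}-(e-n_i)\|_{L^2}+\|D_{i0}-(e-n_i)\|_{L^2}\le C/\sqrt\beta.\tag{6}$$
It is therefore enough to prove that all the $f_{kl}$ are at most $CH$.

Suppose first that $r_0-r_i<1$ for some $i$. The $e$-components of (5) give $f_{01}+f_{02}+f_{i0}\le CH$. For the other end $j$ of the triple, either the same argument applies, or (6) gives $f_{j0}\le C(1+f_{0j})$.

Suppose now that $r_0-r_i\ge1$ for $i=1,2$, and let $p_i=\sqrt\beta\,n_i^\perp$. By (5) and (6),
$$u_0^\perp/\sqrt\beta=b_0-p_1-p_2+O(1),\qquad u_i^\perp/\sqrt\beta=b_i+p_i+O(1).$$
Adding the two inequalities $p_i\cdot(u_0^\perp-u_i^\perp)\ge0$, we get
$$|p_1+p_2|^2+|p_1|^2+|p_2|^2\le C\sqrt H\,(|p_1|+|p_2|).$$
As $e\cdot n_i>0$, it follows that $\beta|e-n_i|^2\le2|p_i|^2\le CH$, and we conclude with (6). □

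**Lemma 3** *Consider a sequence of triples along which $\beta\to\infty$ and the $a_k,b_k$ converge. Along a subsequence, the $r_k$ converge and the three vectors $u_k^\perp/\sqrt\beta$ have a common limit $c$. The limits satisfy $g_i:=r_0-r_i>0$ and the following conditions.*

*(a) $g_i$ is the mean of the density proportional to $Ge^{-(G-\tau_i)^2/2}$ on $G>0$, where $\tau_i=r_0-a_i+\frac12|b_i-c|^2$.*

*(b) Let $\xi_i=g_i(b_i-c)$ and $G_i=g_i+S$. The random vector $(S,\Xi)\in\mathbb R\times e^\perp$ with density proportional to*
$$\mathbf 1_{G_1,G_2>0}\exp\Big(-\frac{(S+r_0-a_0)^2}2+(b_0-c)\cdot\Xi-\sum_{i=1,2}\frac{|\Xi-\xi_i|^2}{2G_i}\Big)$$
*has mean zero.*

*(c) $0\le r_0-a_0\le\sum_i\big(6/g_i+|b_i-c|^2\big)$.*

**Proof** By Lemma 2, the $r_k$ and $u_k^\perp/\sqrt\beta$ are bounded. So is $|u_0-u_i|$, because $n_i$ is close to $e$ whenever this distance exceeds 1. This gives the subsequence.

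We use a standard fact. If convex functions $U_\beta$ on $\mathbb R^3$ converge almost everywhere to a convex function $U$, possibly infinite, with $0<\int e^{-U}<\infty$, then the means of the associated densities converge. Indeed, the convergence is uniform on a small ball inside $\{U<\infty\}$, so that $U_\beta\le h$ there for some $h$. For $R$ and $\beta$ large, $U_\beta>h+1$ on the concentric sphere of radius $R$: otherwise convexity would give $U\le h+1$ on a cone with volume of order $R$. Convexity then implies $U_\beta(z)\ge|z|/R-C$, and dominated convergence applies.

The external terms in the potential of pixel $k$ differ from their linearization at $u_k$ by $O(\beta^{-1/4}|s-u_k|^2)$. This linearization replaces $v(k)$ by $\tilde v_k$. For the internal terms, we use
$$W_\beta(G,\Xi)=\sqrt{\beta^2G^2+\beta|\Xi|^2}-\beta G,$$
which tends to $|\Xi|^2/(2G)$ if $G>0$ and to $+\infty$ if $G<0$.

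At pixel $i$, set $s=u_0-Ge+\Xi/\sqrt\beta$. Up to an additive constant, the potential is pointwise equal to
$$\tfrac12(G-r_0+a_i)^2-(b_i-c)\cdot\Xi+W_\beta(G,\Xi)+o(1).$$
In the limit, given $G$, the vector $\Xi$ is Gaussian with mean $G(b_i-c)$ and covariance $GI$. Integrating it out gives the density in (a). Since $|\mathbb EX_i-u_i|\le1/\beta$, we obtain (a), the positivity of $g_i$, and $\sqrt\beta(u_i^\perp-u_0^\perp)\to\xi_i$.

At pixel $0$, set $s=u_0+Se+\Xi/\sqrt\beta$. The data term contributes $-2\beta S$ to the potential, and the internal edges contribute $2\beta S+\sum_iW_\beta$. The same passage to the limit gives (b). This density is integrable, as one sees by dropping the term $i=2$.

Finally, $r_0-a_0=\lim(f_{01}+f_{02})$ by (5). With $\bar n_i=\nu(\mathbb EX_0-u_i)$, we have
$$f_{0i}\le\beta\,\mathbb E|N_{0i}-\bar n_i|^2+\beta|e-\bar n_i|^2.$$
The first term is at most $6/g_i+o(1)$ by Lemma 1, and the second tends to $|\xi_i|^2/g_i^2$. This proves (c). □

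The next lemma describes the amplifier. A bounded change $t$ of the data along $e$ moves the whole triple, in an orthogonal direction, by an amount of order $\sqrt\beta$. Let
$$\varphi(t)=1-t\quad(t\le0),\qquad\varphi(t)=\frac1{1+t}\quad(t\ge0).$$

**Lemma 4** *There are absolute constants $B_0,C_0\ge1$ with the following property. Suppose that, in Lemma 3,*
$$(a_0,a_1,a_2)=(-B,B,-t),\qquad(b_0,b_1,b_2)=(0,\theta o,-\theta o),$$
*where $o\perp e$ is a unit vector and $0<\theta\le1$. Then $c=\theta\gamma o$ with $|\gamma|\le1$. If moreover $B\ge B_0$ and $t\ge-B/10$, then*
$$\varphi(t)/C_0\le B\gamma\le C_0\,\varphi(t).$$

**Proof** All constants in this proof are absolute, and $\asymp$ denotes equality up to such positive factors. Put $h=G_1G_2/(G_1+G_2)$. In (b), given $S$, the vector $\Xi$ is Gaussian with covariance $hI$ and mean
$$\Xi^*=h\,(-c+\xi_1/G_1+\xi_2/G_2).$$
Hence $\mathbb E\Xi=0$ reads $\sum_k\mu_k(b_k-c)=0$, with the positive weights $\mu_0=\mathbb Eh$ and $\mu_i=g_i\mathbb E(h/G_i)$. This gives $c=\theta\gamma o$, with
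$$\gamma=\frac{\mu_1-\mu_2}{\mu_0+\mu_1+\mu_2}.$$
In particular, $|\gamma|\le1$ and $|b_i-c|\le2$. Using $\mathbb ES=0$, we also find
$$\mu_1-\mu_2=(g_1-g_2)\,\mathbb E\frac S{G_1+G_2}=2\,\frac{g_2-g_1}{g_1+g_2}\,\mathbb E\frac{S^2}{G_1+G_2}.\tag{7}$$
We now assume that $B$ is large and $t\ge-B/10$. Recall that $\mathbb EY^2\le2(\mathbb EY)^2$ for any positive variable $Y$ with a log-concave density [13].

*Step 1: $g_1<1$ and $g_2\ge\frac32g_1$.* An integration by parts in (a) gives $\tau_ig_i=\mathbb EG^2-2$, hence
$$\tau_i=k_ig_i-2/g_i\quad\text{with }k_i\in[1,2].\tag{8}$$
We have $\tau_2-\tau_1\ge0.9B-2>0$, so $g_2>g_1$. If $g_1\ge1$, then (c) gives $r_0\le20-B$ and $\tau_1\le22-2B$, which contradicts (8). Thus $g_1<1$. Since $r_0\ge-B$, (8) also gives $2/g_1\le2B+2$. If $g_2<\frac32g_1$, we would get $\tau_2-\tau_1\le3+(2B+2)/3$, again a contradiction.

*Step 2: $g_1\asymp1/B$ and $1/g_2\asymp\varphi(t)$.* The variable $G_1$ has mean $g_1$. Being a marginal of (b), it has a log-concave density [14], namely
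$$p\propto h\exp\big(-\tfrac12(G_1-\tau_0)^2-\Phi\big),$$
where $\tau_0=g_1-r_0-B$ and $\Phi=\min_\Xi\big(c\cdot\Xi+\sum_i|\Xi-\xi_i|^2/(2G_i)\big)$. As a function of $G_1$, $\Phi$ has derivative $-\frac12\sum_i|\Xi^*-\xi_i|^2/G_i^2$. By Step 1,
$$G_1+G_2\ge g_2-g_1\ge(g_1+g_2)/5.\tag{9}$$
Consequently,
$$\frac{|\Xi^*-\xi_1|}{G_1}=\frac{|\xi_2-\xi_1-cG_2|}{G_1+G_2}\le11.$$
The same bound holds for the index 2, so $\Phi'=O(1)$.

Let $\omega=G_1/G_2\in(0,1)$. We have $G_1h'/h=1-\omega(1-\omega)/(1+\omega)$, and $\int(G_1p)'=0$ becomes
$$2-\mathbb E\frac{\omega(1-\omega)}{1+\omega}-\mathbb EG_1^2+\tau_0g_1-\mathbb E(G_1\Phi')=0.$$
Since $\omega$ is a concave function of $G_1$, we have $\mathbb E\omega\le g_1/g_2$. Therefore
$$\tau_0=-2/g_1+\eta/g_2+O(1)\quad\text{for some }\eta\in[0,1].$$
Now $\tau_1=-2/g_1+O(1)$ and $\tau_0-\tau_1=-2r_0+O(1)$, so that $r_0=-\eta/(2g_2)+O(1)$. It follows that $2/g_1\ge B-O(1)$, whence $g_1\asymp1/B$. It also follows that
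$$t=\tau_2-r_0+O(1)=k_2g_2-\frac{2-\eta/2}{g_2}+O(1).$$
Considering separately $g_2\le1$ and $g_2\ge1$, we obtain $1/g_2\asymp\varphi(t)$.

*Step 3: $\gamma\asymp g_1/g_2$.* We have $\mathbb ES^2\le g_1^2$. On $[g_1/2,3g_1/2]$, Step 2 gives $|p'/p|\le C/g_1$. Hence $p$ varies by a bounded factor on this interval, and $\mathbb P(|S|\ge g_1/4)\ge1/C$. Together with (9) and $G_1+G_2\le2g_2+2|S|$, this shows that (7) is of order $g_1^2/g_2$. Finally, $g_1/2\le\mu_1\le g_1$, $\mu_2\le\mu_1$ and $\mu_0\le g_1$. Thus $\gamma\asymp g_1/g_2\asymp\varphi(t)/B$. □

### 3.2. Networks of triples

A *network* is a set of *active* pixels, partitioned into triples and single pixels called *relays*. Each triple $j$ lies on a path $(p_j,2,0,1,q_j)$ from an input relay $p_j$ to an output relay $q_j$. There are no other edges between active pixels. All edges at a relay are called external, and its effective data are defined as for a triple.

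Each triple has an input channel $i_j$ and an output channel $o_j$, which are distinct vectors of the canonical basis of $\mathbb R^3$. Its axis is $e_j=-i_j$. Each relay has a label $\zeta\in\{0,1,2\}^3$, and we require that
$$\zeta(q_j)-\zeta(p_j)=\alpha_jo_j+\alpha_j'i_j\quad\text{with }\alpha_j,\alpha_j'\ne0.\tag{10}$$
The three pixels of triple $j$ receive the label $\zeta(p_j)+\alpha_jo_j$.

Fix constants $K\ge1$, $B''\ge B'\ge B_0$ and $T_{\max}$. Each triple has a type $B_j\in\{B',B''\}$ and a threshold $T_j$ with $|T_j|\le T_{\max}$. Put $\theta_j=B_j/B''$ and $\ell=(4KB'')^{-1/2}$. The *base color* is $z=\ell\beta^{5/4}\zeta$ on active pixels and $z=\beta^3(1,1,1)$ elsewhere. We take $v=z$ on inactive pixels and
$$v(x)=z(x)+\beta\sum_{y\text{ external}}\nu(z(x)-z(y))+v^\circ(x)\tag{11}$$
on active ones. Here $v^\circ=0$ on relays and, on triple $j$,
$$\begin{aligned}v_0^\circ&=(2\beta-B_j)e_j,\\v_1^\circ&=(B_j-\beta)e_j+\sqrt\beta\,\theta_jo_j,\\v_2^\circ&=(T_j-\beta)e_j-\sqrt\beta\,\theta_jo_j.\end{aligned}$$
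We allow rounding errors of size $1/\beta$ in $v$.

Let $\delta=u-z$. The *signal* of triple $j$ is $s_j=o_j\cdot\delta/(4\ell^2\sqrt\beta)$, with $\delta$ evaluated at its middle pixel. We write $j\to k$ when $q_j=p_k$ and $o_j=i_k$, and define the *input* of triple $k$ by
$$y_k=\sum_{j\to k}w_{jk}s_j,\qquad w_{jk}=\frac4{|\alpha_j'\alpha_k|}\in[1,4].$$

**Lemma 5** *Let $\beta$ be large enough in terms of $K,B',B'',T_{\max}$. For every network, every $(1/\beta)$-fixed point and every triple $k$, we have $|s_k|\le2KB_k$. If moreover $y_k-T_k\ge-B_k/10$, then*
$$\frac K{2C_0}\,\varphi(y_k-T_k)\le s_k\le2C_0K\,\varphi(y_k-T_k).\tag{12}$$

**Proof** By (1), $\|\delta\|_\infty\le C\beta$. The external edges are therefore long enough for Section 3.1 to apply, with the base color of each triple as origin. Let $m$ be the maximum of $|\delta|/\sqrt\beta$ over active pixels, so that $m\le C\sqrt\beta$.

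A Taylor expansion of $\nu$ shows that the effective data at an active pixel satisfy
$$\tilde v(x)-z(x)-v^\circ(x)=\beta^{-1/4}\sum_y\frac{P_{xy}(\delta(y)-\delta(x))}{\ell\,|\zeta(x)-\zeta(y)|}+O\Big(\frac{1+m^2}{\sqrt\beta}\Big).\tag{13}$$
The sum runs over the active external neighbors of $x$, and $P_{xy}$ is the orthogonal projection onto $(\zeta(x)-\zeta(y))^\perp$. This projection annihilates $o_j$ on the input edge of triple $j$, and $e_j$ on its output edge.

We first bound $m$. The remainder in (13) is $O(1+m)$. At a relay, (4) holds with no internal edge, so $|\delta|\le C\beta^{1/4}(1+m)$. Inserting this in (13) for a triple, we get
$$|a_l|\le C(1+m)+C\beta^{-1/4}|r_2|,\qquad|b_l|\le C+C\beta^{-1/4}m\qquad(l=0,1,2).$$
By Lemma 2, $H\le C(1+m)+C\beta^{-1/4}H$. Hence $H\le C(1+m)$, and $|\delta|\le C\sqrt{\beta(1+m)}$ on the triple. Altogether,
$$m\le C\sqrt{1+m}+C\beta^{-1/4}(1+m),$$
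so $m$ and $H$ are bounded.

In what follows, the error terms are uniform over all networks and all $(1/\beta)$-fixed points. By (13), the parameters $a_0,a_1,b_0,b_1,b_2$ of each triple are within $o(1)$ of those in Lemma 4, and $a_2$ is bounded. Applying Lemmas 3 and 4 along subsequences, we deduce that $|s_j|\le KB_j+o(1)$ and that
$$\delta=\sqrt\beta\,\big(4\ell^2s_jo_j+o(1)\big)$$
at all three pixels of triple $j$. At a relay $q$, the projections in (13) remove the leading term of each outgoing triple, and we are left with
$$\delta(q)=\beta^{1/4}\Big(\sum_{j:\,q_j=q}\frac{4\ell s_j}{|\alpha_j'|}\,o_j+o(1)\Big).$$
Using (13) once more, at pixel 2 of triple $k$, we find $a_2=T_k-y_k+o(1)$.

If (12) failed along a sequence $\beta\to\infty$, we could extract a subsequence with $B_k=B$ fixed, $y_k-T_k\to t\ge-B/10$ and $s_k\to KB\gamma$. Since $\varphi(t)>0$, this would contradict Lemma 4. □

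### 3.3. Proof of Theorem 1

*(i)* The Brascamp–Lieb inequality [14] gives $\mathrm{Cov}(X_x)\le I$. By (2), $F$ is $4\beta$-Lipschitz for $\|\cdot\|_\infty$, and $4\beta=2\lambda/\sigma<1$.

*(ii)* We choose the absolute constants
$$K=128C_0,\quad T=2C_0K,\quad B'=\max(B_0,160T),\quad B''=10(8KB'+16T),$$
and $T_{\max}=16T+8KB''$.

*Layout.* Dilate the drawing of Section 2.4 by a large fixed multiple of 4. Along each wire, every fourth pixel is a relay, including the gates and crossings, and the other pixels form triples. A rectangular detour of height 2 adds one triple. We can thus give an odd number of triples to each wire leaving a NOR gate, and an even number to each wire leaving a PURIFY gate.

Wire ends and crossings receive the label $0$. All wires use the first channel at their ends. At a crossing, one wire uses the first channel and the other uses the second, so the relation $j\to k$ never mixes them.

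Between two such consecutive points, choose a sequence of channels with the prescribed ends, with consecutive terms distinct, and in which each channel occurs at an interior position. Each triple takes two consecutive terms as input and output channels. Condition (10) then prescribes the steps at which each coordinate of $\zeta$ changes, and there are at least two such steps. It can be met, since in $\{0,1,2\}$ one can return to $0$ after any number of changes greater than one.

The last triple of each wire has type $B''$, and the others have type $B'$. All thresholds equal $T$, except that one of the two wires leaving each PURIFY gate starts with threshold $16T$. The image (11) takes its values in a finite set independent of the circuit, which we round to rational colors.

*Signals are positive.* Let $u$ be any $(1/\beta)$-fixed point. The last triple of a wire satisfies $y_k-T_k\ge-8KB'-16T=-B''/10$, so its signal is positive by (12). Any triple with a nonnegative input satisfies $y_k-T_k\ge-B'/10$. By induction along each wire, all signals are positive and (12) holds everywhere.

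*Gates.* Call a signal *low* if it is at most 1, and *high* if it is at least $32T$. By (12),
$$y_k\le T_k/2\ \Rightarrow\ s_k\text{ is high},\qquad y_k\ge2T_k\ \Rightarrow\ s_k\text{ is low}.\tag{14}$$
A triple has at most two predecessors. If all of them are low, then $y_k\le8$ and $s_k$ is high. If one of them is high, then $y_k\ge32T$ and $s_k$ is low. Each triple thus acts as a NOR gate, or as an inverter if it has a single predecessor.

Now let a PURIFY gate receive an arbitrary signal $s$. If $s\ge2T$, the outgoing triple with threshold $T$ is low. Otherwise the one with threshold $16T$ has input at most $8T$, and is high.

Give each variable the value $0$, $1$ or $\bot$ according to whether the last signal of its wire is low, high or neither. Our choice of parities makes this a solution of the circuit. The tolerance $\sigma^2/\lambda$ equals $1/(2\beta)$ in normalized units, so (ii) is proved.

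*(iii)* Place at least $n^2/C$ mutually non-adjacent closed wires in $\Omega$, each built as above with the same even number of triples. For each loop, choose one of the intervals $[0,T/2]$ and $[2T,\infty)$, and let $\Pi$ be the projection onto it. Let $y=y(u)$ be the input of the first triple of the loop. Replace the threshold of this triple by $T+y-\Pi(y)$, truncated to $[-T_{\max},T_{\max}]$.

The data now depend continuously on $u$, and the resulting map $u\mapsto F(u)$ has a bounded range by (1). Brouwer's theorem gives a fixed point. There, $|y|\le8KB''$ by Lemma 5, so the truncation is inactive. The first triple therefore behaves as if it had input $\Pi(y)$ and threshold $T$. Applying (14) around the loop, we find that $y$ lies in the chosen interval. Hence $\Pi(y)=y$, and $u$ is a fixed point for the unmodified data.

Distinct choices of intervals give fixed points at distance at least $4\ell^2\sqrt\beta$, which is a constant times $\sqrt{\lambda\sigma}$ in the original units. Finally, take two distinct fixed points, and form an image equal to the first on even pixels and to the second on odd pixels. Since $F(u)(x)$ depends only on $u(\mathcal N_x)$, applying $F$ exchanges their roles. This is an orbit of period 2. □

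## 4. INVERSE PROBLEMS

From now on $d=1$. As observed in [3], the derivatives in (2) are then nonnegative. By translation invariance, they sum to 1. We denote the first one by $\alpha_x=Q_{xx}\mathrm{Var}(X_x)$.

### 4.1. Proof of Theorem 2

*(i)* We combine this observation with the classical argument for the Jacobi method. By the Cauchy–Schwarz inequality, $1\le\alpha_x+4\beta\sqrt{\alpha_x/Q_{xx}}$, so that
$$\alpha_x\ge\big(1+4\beta/\sqrt{Q_{xx}}\big)^{-2}.$$
Row $x$ of the Jacobian of $F$ has absolute sum at most $1-\alpha_x(1-\rho(A))$. Hence $F$ is a contraction for $\|\cdot\|_\infty$.

*(ii)* We may assume that $\rho<2$ is rational. Put $\eta=(\rho-1)/100$. We choose a large integer $M$, then $B$, then $\beta$, each sufficiently large in terms of the previous constants.

*A rectifier.* Consider a triple without external edges. Its weights $Q_{xx}$ are $1,1,q$ at pixels $0,1,2$, where $q\ge M^2$ ranges over a finite set. Its targets are
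$$t_0=y+B-2\beta,\qquad t_1=y-B+\beta,\qquad t_2=y'+\beta/q.$$
As in (i), its ICE operator is a monotone contraction. The fixed point $R(y,y')\in\mathbb R^3$ is nondecreasing in $(y,y')$ and commutes with the addition of constants, so it is 1-Lipschitz. By (1), $R_2\ge y'$. We claim that
$$\|R(0,0)\|_\infty\le1,\qquad|R_2(y,0)-y_+|\le2\eta\quad\text{for all }y\le4.\tag{15}$$

By monotonicity and $R_2\ge y'$, it suffices to consider $y\in[0,4]$. Take $y'=0$. As $\beta\to\infty$, the conditional distributions tend to truncated Gaussians. The limit is $\mathcal N(y+B,1)$ restricted to $s<\min(u_1,u_2)$ at pixel 0. At pixels 1 and 2, the limits are $\mathcal N(y-B,1)$ and $\mathcal N(0,1/q)$, both restricted to $s>u_0$.

Let $\psi(x)=\mathbb E(Z-x\mid Z>x)$ for a standard Gaussian $Z$, and let $h>0$ solve $2h=\psi(B-h)$. Then $h\to0$ as $B\to\infty$. The limit operator fixes the point
$$u_0=y-h,\qquad u_1=y+h,\qquad u_2=u_0+\psi(\sqrt q\,u_0)/\sqrt q,$$
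provided that $u_2\ge u_1$. For large $B$, this holds for all $y\in[0,4]$. Moreover, $|u_2-y|\le h+1/M\le\eta$.

Shifting a truncation point moves the mean in the same direction by a strictly smaller amount. The limit operator thus maps each cube centered at this point into its interior. By monotonicity, a given such cube is invariant for large $\beta$, and then it contains $R(y,0)$. So $R(y,0)$ converges to this point, uniformly on $[0,4]$ since $R$ is 1-Lipschitz. This proves (15).

*The operator.* Place mutually non-adjacent triples along the wires of a dilated drawing of the circuit, with bounded spacing. Let $s_j$ be the value of $u$ at pixel 2 of triple $j$. We choose below constants $c_j\in[0,\frac32]$ and weights $w_{ij}\ge0$, with $\sum_iw_{ij}\le\rho$. The weight $w_{ij}$ vanishes unless $i$ immediately precedes $j$ in the circuit. On triple $j$, define
$$(Au)_k=u_k+\sum_iw_{ij}s_i\quad(k=0,1),\qquad(Au)_2=Ms_j,$$
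and let $A$ act as the identity on the other, inactive, pixels.

Then $A=D(I+W)$ with $D$ diagonal and $W^2=0$, so $A$ and $A^{-1}$ have the required form. The ratio $\sum_{y\neq x}|Q_{xy}|/Q_{xx}$ equals $\sum_iw_{ij}$ at pixels 0 and 1, and is $O(M^{-2})$ at pixel 2. Hence $\rho(A)\le\rho$.

Give the inactive pixels a large data value $L$. By (3), the active values of any $\varepsilon$-fixed point with $\varepsilon\le1$ are bounded independently of $L$ and $n$. As $L\to\infty$, each inactive neighbor therefore simply adds $\beta/Q_{xx}$ to $t_x$. We choose $A^Tv$ so that, including these shifts, triple $j$ has the targets of the rectifier, with
$$y_j=c_j-\sum_iw_{ij}s_i,\qquad y_j'=-\sum_{x'\ne x}\frac{Q_{xx'}}{Q_{xx}}u(x'),$$
where $x$ is its pixel 2. Take $L$ large and $\varepsilon$ small, and round $v$ finely to rational values. Since the rectifier is a contraction, every $\varepsilon$-fixed point is within $\eta$ of $R(y_j,y_j')$ on each triple.

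Let $Y=\max_j|y_j'|$. From $s_j\ge-Y-\eta$, we get $y_j\le\frac32+2(Y+\eta)$, and then $s_j\le C(1+Y)$ by monotonicity. Thus all $|y_j|$, and all active values, are $O(1+Y)$ with absolute constants. It follows that $Y\le C(1+Y)/M^2$, so $Y\le\eta$ for large $M$. Now (15) gives
$$\Big|s_j-\Big(c_j-\sum_iw_{ij}s_i\Big)_+\Big|\le4\eta.$$

*The gates.* Read a signal as 0 if $s\le0.1$, as 1 if $s\ge0.9$, and as $\bot$ otherwise. A wire leaving a NOR gate with inputs $s,s'$ starts with $y=0.75-(s+s')/2$. The wires leaving a PURIFY gate with input $s$ start with $y=0.8-s$ and $y=1.2-s$.

These first signals are at least $0.6$ if all inputs are 0, and at most $0.4$ if some input is 1. For any input of a PURIFY gate, one of its two first signals lies outside $(0.4,0.6)$.

All other triples use $y=(1+\rho)/2-\rho s$. A signal at distance $\Delta\ge0.1$ from $\frac12$ is sent to the other side of $\frac12$, at distance at least $\min(\rho\Delta,\frac12)-4\eta$. After a bounded number of steps, this distance is at least $0.4$ and remains so. With long enough wires and the parities of Section 3.3, the last signals solve the circuit. □

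### 4.2. Proof of Theorem 3

We construct a fixed point of index $-1$. We have $Q_{xy}=q(y-x)$, where $q$ is the autocorrelation of $k$. It is even and nonnegative, has sum 1, and its rows and columns have sum at most $1/31$. By symmetry, some open quadrant has $q$-mass at most $1/4$.

Let $\Lambda$ be a square much larger than the support of $q$ and much smaller than $\Omega$. Removing its boundary pixels leaves two components, $\Lambda^\circ$ and $\Omega\setminus\Lambda$. Let $x_1$ be the corner of $\Lambda^\circ$ from which $\Lambda^\circ$ extends into the above quadrant. Let $x_2\notin\Lambda$ be adjacent to the middle of a side of $\Lambda$.

Choose an injective function $a:\Omega\to[1,2]$ that increases, within each component, with the graph distance to $x_1$ or $x_2$. Take it larger on the boundary of $\Lambda$ than elsewhere, and largest at the four corners of $\Lambda$. Its only local minima are $x_1$ and $x_2$.

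Let $p(x)$ be the neighbor of $x$ where $a$ is smallest. Since $a(p(p(x)))\le a(x)$, every orbit of $p$ ends in a 2-cycle, whose lower point is a local minimum. As $p$ preserves both components, there are exactly two cycles, $\Gamma_i=\{x_i,p(x_i)\}$. Their basins $\Omega_1,\Omega_2$ partition $\Omega$, and $\Lambda^\circ\subset\Omega_1\subset\Lambda$. Put
$$m_i=\frac12\sum_{x\in\Gamma_i}\sum_{y\in\Omega_1}q(y-x).$$
Seen from a point of $\Gamma_1$, the square $\Lambda$ is covered by the chosen quadrant and five rows or columns. Seen from a point of $\Gamma_2$, within the support of $q$, the set $\Lambda^\circ$ contains a half-plane starting at distance 3. Hence
$$m_1\le\tfrac14+\tfrac5{31}<\tfrac12\big(1-\tfrac5{31}\big)\le m_2.\tag{16}$$

Let $u=\eta\chi a$, where $\chi=\pm1$ is the checkerboard and $\eta>0$ is small. Each map $t_x\mapsto\mathbb EX_x$ is an increasing bijection of $\mathbb R$, and $A$ is invertible. We can thus choose $v$ so that $F(u)=u$. When $\chi(x)=1$, the density of $X_x$ is proportional to
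$$\exp\Big(-\frac{q(0)}2(s-t_x')^2-2\beta\sum_{y\in\mathcal N_x}(u(y)-s)_+\Big),\qquad t_x'=t_x-\frac{4\beta}{q(0)}.$$
As $\beta\to\infty$, the mean converges, as an increasing function of $t_x'$, to that of a Gaussian truncated at the highest neighboring value $u(p(x))$. Hence $t_x'$ converges, and the law of $X_x$ tends to the truncated Gaussian with mean $u(x)$. The derivatives (2) with respect to the three other neighbors tend to zero exponentially fast. The case $\chi(x)=-1$ is symmetric. Therefore
$$I-F'(u)\longrightarrow J=(I-D)(I-P)+DQ/q(0),$$
where $(Pw)(x)=w(p(x))$ and $D$ is the diagonal matrix of the limits of the $\alpha_x$.

As $\eta\to0$, the rescaled truncated Gaussians become exponential, so that $D_{xx}\sim q(0)\eta^2(a(x)+a(p(x)))^2$. This quantity is the same at both points of a cycle $\Gamma_i$. The eigenvalue 0 of $I-P$ is semisimple and double, with right eigenvectors $\mathbf 1_{\Omega_i}$ and dual left eigenvectors $\frac12\mathbf 1_{\Gamma_i}$. The other eigenvalues are 1 and 2. Expanding the determinant in an adapted basis, we obtain, for some $c>0$,
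$$\det J=c\,\eta^4\det\begin{pmatrix}m_1&1-m_1\\m_2&1-m_2\end{pmatrix}+o(\eta^4)=c\,\eta^4(m_1-m_2)+o(\eta^4).$$
By (16), fixing $\eta$ small and then taking $\beta$ large gives $\det(I-F'(u))<0$.

On the other hand, by (3), $I-F$ is a bounded perturbation of the positive definite matrix $Q/q(0)$. Its Brouwer degree on a large ball is thus $+1$. Since $u$ is a zero of index $-1$, there is another one. □

### 4.3. Perspectives

Our negative results concern specially constructed data and a large ratio $\lambda/\sigma$, which we have not made explicit. They rule out a general convergence theorem for these extensions of TV-ICE, but they do not describe its behavior on natural color images at the ratio $\lambda/\sigma\approx2$ used in [3]. It remains to locate the color transition between $1/2$ and $\kappa$, to treat the borderline case $\rho(A)=1$, and to decide whether a fixed Gaussian blur already leads to PPAD-hardness.
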